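# Mean first exit times from balls in convex potentials: Ornstein–Uhlenbeck universality below the thermal radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion in a potential well is commonly modelled by an Ornstein–Uhlenbeck process (OUP). We show that, for exit times from balls below the thermal radius, this model describes every smooth confining convex potential in every dimension, provided it is fitted to the covariance $\Sigma$ of the Gibbs measure.

Let $s_1,\dots,s_d$ be the eigenvalues of $\Sigma$ and $\sigma$ the noise level. Take a ball of radius $L\le(1-\varepsilon)\sqrt{\operatorname{tr}\Sigma}$ around the barycentre. We prove that the mean first exit time (MFET), maximized over the starting point, is the solution $t$ of $\sum_i\min(\sigma^2t,s_i)=L^2$, up to a factor $1\pm\varepsilon$ in the radius and a factor in time that depends only on $\varepsilon$. For a start at the barycentre, the lower bound loses a further factor $2$ in the radius. In particular, if $\Sigma=I_d$, the maximal MFET has a sharp transition at $L=\sqrt d$.

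For even convex potentials we also obtain exact asymptotics. If $k\to\infty$ eigenvalues are much larger than $L^2/k$ and the others sum to $o(L^2)$, then the MFET from the origin is asymptotic to $L^2/(\sigma^2k)$.

## 1 Introduction

A particle in a potential $V:\mathbb R^d\to\mathbb R$, subject to noise of strength $\sigma>0$, follows the Langevin equation

$$\mathrm dX_t=-\nabla V(X_t)\,\mathrm dt+\sigma\,\mathrm dB_t,\tag{1}$$

where $B_t$ is a $d$-dimensional Brownian motion (BM). When $V$ is quadratic, $X_t$ is an Ornstein–Uhlenbeck process (OUP). We study the first exit time $\tau_L=\inf\{t\ge0:|X_t|\ge L\}$ from a Euclidean ball, its mean $\mathbb E^x\tau_L$ for $X_0=x$ (the MFET), and the maximal MFET

$$\mathcal E(L):=\sup_{|x|<L}\mathbb E^x\tau_L .$$

Such exit times measure how long noisy gradient descent stays near a minimum, or how long a system of many particles stays near its rest state. In these applications $d$ is large, and $V$ is neither quadratic nor spherically symmetric.

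For $V(x)=\theta|x|^2/2$, the radius $|X_t|$ is a one-dimensional diffusion, and the MFET is an explicit integral (Graczyk and Jakubowski, 2008; Grebenkov, 2015). Kersting, Orvieto, Proske and Lucchi (2022) deduced from this integral that $\mathbb E^0\tau_L\sim L^2/(\sigma^2d)$ as $d\to\infty$ with $L,\theta,\sigma$ fixed, exactly as for BM. Their motivation was the escape from local minima in high dimensions. This raises two questions. What does an OUP say about a well that is not quadratic? And which feature of such a well decides whether its drift can be ignored?

We answer both questions under the following assumption, which requires no bound on the Hessian.

**Assumption (A).** $V$ is smooth and convex, $e^{-2V/\sigma^2}$ is integrable, and the origin is placed at the barycentre of the Gibbs probability measure $\mu\propto e^{-2V/\sigma^2}\mathrm dx$.

Let $s_1\ge\dots\ge s_d>0$ be the eigenvalues of the covariance matrix $\Sigma$ of $\mu$. We call $\sqrt{\operatorname{tr}\Sigma}$ the *thermal radius*. For $0<L\le\sqrt{\operatorname{tr}\Sigma}$, let $t_\Sigma(L)$ be the unique $t\in(0,s_1/\sigma^2]$ with

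$$\sum_{i=1}^d\min(\sigma^2t,\,s_i)=L^2 .\tag{2}$$

**Contributions.** Under Assumption (A), we

1. prove that $C_\varepsilon^{-1}t_\Sigma((1-\varepsilon)L)\le\mathcal E(L)\le C_\varepsilon t_\Sigma((1+\varepsilon)L)$ for $L\le(1-\varepsilon)\sqrt{\operatorname{tr}\Sigma}$, with $C_\varepsilon$ independent of $d$, $V$ and $\sigma$, and give a corresponding bound for $\mathbb E^0\tau_L$ (Theorem 8);
2. deduce that, in this range and to this accuracy, every convex potential behaves like the OUP with the same covariance (Corollary 10), and locate the onset of trapping when $\Sigma=I_d$ (Corollary 11);
3. extend the exact asymptotics of Kersting et al., for a start at the origin, to all even convex potentials whose covariance spectrum splits into many wide directions and a negligible remainder (Theorem 13).

### 1.1 Structure of paper

Section 2 introduces a reflected process, which replaces the radial process of the symmetric case. Section 3 uses it to bound the MFET by the growth of the Gibbs measure of balls. Section 4 estimates this measure. Section 5 proves the main theorem, and Section 5.1 the exact asymptotics. Section 6 gives an example and examines the restrictions in our statements. Section 7 concludes.

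The letters $c,C$ denote positive universal constants, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. The time change $t\mapsto t/\sigma^2$ replaces $(V,\sigma)$ by $(V/\sigma^2,1)$ and preserves $\mu$, so **we take $\sigma=1$ in all proofs**. We freely use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

## 2 The reflected process

In this section and the next, $V$ only needs to be smooth and convex. Define

$$v(r):=\int_{|x|\le r}e^{-2V(x)/\sigma^2}\mathrm dx,\qquad T(r):=\frac{r\,v(r)}{\sigma^2v'(r)}.\tag{3}$$

For $V=0$, the time $T(r)=r^2/(\sigma^2d)$ is the MFET of BM. By Prékopa's theorem, $\log v$ is concave. Hence, for $0<r_1<r_2$,

$$\frac{r_2}{\sigma^2T(r_2)}\le\frac{\log v(r_2)-\log v(r_1)}{r_2-r_1}\le\frac{r_1}{\sigma^2T(r_1)}.\tag{4}$$

Fix $r>0$. The *reflected process* $Y_t$ lives in $\{|y|\le r\}$ and solves

$$\mathrm dY_t=-\nabla V(Y_t)\,\mathrm dt+\sigma\,\mathrm dB_t-\frac{Y_t}{r}\,\mathrm d\ell_t .\tag{5}$$

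Here $\ell$ is continuous and nondecreasing, starts at $0$, and increases only when $|Y_t|=r$. Equation (5) has a unique strong solution (Tanaka, 1979). The normalized restriction of $e^{-2V/\sigma^2}\mathrm dx$ to the ball is invariant for it. We always draw $Y_0$ from this law, independently of $B$.

**Lemma 1.** *For all $t\ge0$, we have $\mathbb E\,\ell_t=tr/(2T(r))$.*

*Proof.* Itô's formula for $|Y_t|^2$ and stationarity give

$$2r\,\mathbb E\,\ell_t=t\,\mathbb E\big[d-2\langle Y_0,\nabla V(Y_0)\rangle\big]=\frac{t}{v(r)}\int_{|y|\le r}\operatorname{div}\big(ye^{-2V(y)}\big)\,\mathrm dy=\frac{t\,r\,v'(r)}{v(r)}.\qquad\square$$

The next lemma compares $Y$ with the free process, path by path. Bounding a reflection term by monotonicity is a classical device (Tanaka, 1979; Cépa, 1998).

**Lemma 2.** *Let $X,\tilde X$ solve (1) and let $Y$ solve (5), all with the same BM and with arbitrary initial points. Then:*

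*(a) $|X_t-\tilde X_t|$ is nonincreasing.*

*(b) $|X_t-Y_t|\le|X_0-Y_0|+\ell_t$.*

*(c) If $|X_0|<L<r$, then $\ell_{\tau_L}\le r\log\frac{2r}{r-L}$.*

*Proof.* Convexity gives $\langle x-y,\nabla V(x)-\nabla V(y)\rangle\ge0$, which proves (a).

The difference $\Delta=X-Y$ is continuous and of finite variation. Since $|Y_t|=r$ on the support of $\mathrm d\ell$,

$$\mathrm d|\Delta_t|^2\le\frac2r\langle\Delta_t,Y_t\rangle\,\mathrm d\ell_t=\frac1r\big(|X_t|^2-r^2-|\Delta_t|^2\big)\,\mathrm d\ell_t .\tag{6}$$

The middle term is at most $2|\Delta_t|\,\mathrm d\ell_t$. Thus $\mathrm d\sqrt{|\Delta_t|^2+\alpha}\le\mathrm d\ell_t$ for every $\alpha>0$, and (b) follows.

For (c), put $G_t=|\Delta_t|^2+r^2-L^2$. Up to time $\tau_L$, (6) gives $\mathrm dG_t\le-G_t\,\mathrm d\ell_t/r$, so $G_te^{\ell_t/r}$ is nonincreasing. It remains to note that $G_0\le2r(r+L)$ and $G_t\ge(r-L)(r+L)$. $\square$

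## 3 The Andronov–Vitt–Pontryagin formula without symmetry

For a spherically symmetric potential, the Andronov–Vitt–Pontryagin equation reduces to an ODE. In the notation (3), its solution is

$$\mathbb E^0\tau_L=2\int_0^LT(r)\,\frac{\mathrm dr}{r};\tag{7}$$

see Theorem 4 of Kersting et al. (2022) for the OUP. Without symmetry there is no such reduction, but $T$ still controls the MFET.

**Theorem 3.** *Let $V$ be smooth and convex, and let $L>0$. Then*

$$\frac{L-r}{r}\,T(r)\ \le\ \mathcal E(L)\ \le\ 2\,T(R)\log\frac{2R}{R-L}\qquad(0<r<L<R).\tag{8}$$

*Moreover, for $0<r<L/2$ and $t\ge0$,*

$$\mathbb P^0(\tau_L\le t)\le\frac{t\,r}{2(L-2r)T(r)},\qquad \mathbb E^0\tau_L\ge\frac{L-2r}{r}\,T(r).\tag{9}$$

*In particular, $T(L/3)\le\mathbb E^0\tau_L\le3\,T(2L)$.*

*Proof.* *Upper bound:* Let $Y$ be reflected at radius $R$, and fix $|x|<L$. Run $X$ from $x$ with the same BM, and put it back at $x$ whenever it reaches the sphere of radius $L$. By the strong Markov property of $B$, the durations of the runs are independent copies of $\tau_L$. They are positive and have finite mean, since the diffusion is elliptic and the ball is bounded.

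Let $N_t$ count the runs completed by time $t$. Applying Lemma 2(c) to each run and using Lemma 1, we obtain

$$\frac{tR}{2T(R)}=\mathbb E\,\ell_t\le(\mathbb EN_t+1)\,R\log\frac{2R}{R-L}.$$

The elementary renewal theorem gives $\mathbb EN_t/t\to1/\mathbb E^x\tau_L$. Dividing by $t$ and letting $t\to\infty$ proves the upper bound.

*Lower bounds:* Let $Y$ be reflected at radius $r$. If $X_0=0$, Lemma 2(b) gives $|X_t|\le2r+\ell_t$. Hence $\tau_L\le t$ forces $\ell_t\ge L-2r$, and Markov's inequality gives the first part of (9). The second part follows, because a nonnegative variable with $\mathbb P(\tau\le t)\le t/m$ for all $t$ has mean at least $m/2$.

If instead $X_0=Y_0$, then $|X_t|\le r+\ell_t$. The same argument shows that the average of $\mathbb E^x\tau_L$ over the law of $Y_0$ is at least $(L-r)T(r)/r$. $\square$

## 4 The Gibbs measure of balls

From now on we assume (A), and we add a constant to $V$ so that $v(r)=\mu(|x|\le r)$. To estimate $v$ we use two recent results from convex geometry. The first is the solution of Bourgain's slicing problem, in its standard functional form.

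**Lemma 4** (Klartag and Lehec, 2025). *There is a universal $C_0\ge1$ such that every log-concave probability density $f$ on $\mathbb R^n$ with covariance $\Gamma$ satisfies $\sup f\le C_0^n(\det\Gamma)^{-1/2}$.*

Call a log-concave law *regular* if its density is $e^{-U}\mathbf 1_K$, with $K$ bounded, open and convex, and $U$ smooth and convex near $\overline K$.

**Lemma 5** (Chen and Klartag, 2026, Theorem 1.5 and Eq. (23); Letwin, 2026, Theorem 2.5). *Let $\zeta$ have a centred regular log-concave law with covariance $\Gamma$. There is a field $H$ of symmetric positive semidefinite matrices on $K$ such that*

$$\mathbb E\langle\zeta,G(\zeta)\rangle=\mathbb E\operatorname{tr}\big(H(\zeta)\nabla G(\zeta)\big)$$

*for every vector field $G$ that is smooth near $\overline K$, and such that $\mathbb E\operatorname{tr}H(\zeta)^2\le2\operatorname{tr}\Gamma^2$.*

The cited statements concern the moment-map Stein kernel $H_0$ (Fathi, 2019) of the vector $\Gamma^{-1/2}\zeta$. The form above is obtained with $H=\Gamma^{1/2}H_0\Gamma^{1/2}$, taking Letwin's matrix $B$ to be $\Gamma$.

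We need the following consequence. For isotropic vectors, related small-ball deviation estimates were derived from the thin-shell theorem by Brazitikos and Milman (2026). The transport argument in the first half of our proof follows McCann (1997) and Cordero-Erausquin (2002).

**Lemma 6.** *Let $\zeta$ be a centred log-concave vector in $\mathbb R^n$ with invertible covariance $\Gamma$. For all $u\ge0$,*

$$\mathbb P\big(|\zeta|^2\le\operatorname{tr}\Gamma-u\big)\le\exp\Big(-\frac{u^2}{16\operatorname{tr}\Gamma^2}\Big).$$

*Proof.* We may assume $u<\operatorname{tr}\Gamma$. Let $O$ be the open ball $\{|z|^2<\operatorname{tr}\Gamma-u\}$, whose boundary is a null set. The law of $\zeta$ is a weak limit of centred regular laws with the same covariance (Chen and Klartag, 2026, end of Section 3). Since $O$ is open, it suffices to treat the regular case.

Write $\mathbb P(\zeta\in O)=e^{-I}$. Let $G$ be the Brenier map from the law of $\zeta$ to the same law conditioned on $O$. Both densities are smooth and bounded above and below on bounded convex domains. By Caffarelli (1992), $G$ is therefore a smooth diffeomorphism from $K$ onto $K\cap O$. Its Jacobian matrix is symmetric with eigenvalues $a_1,\dots,a_n>0$, and the change of variables formula reads

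$$U(G(z))-U(z)=I+\sum_j\log a_j(z).$$

For $0<\lambda<1$, the map $G_\lambda=(1-\lambda)\,\mathrm{id}+\lambda G$ sends $K$ injectively into $K$. By convexity of $U$,

$$1\ge\int_Ke^{-U(G_\lambda)}\det\nabla G_\lambda\ \ge\ e^{-\lambda I}\,\mathbb E\prod_j(1-\lambda+\lambda a_j)\,a_j^{-\lambda}.$$

Each factor in the product is at least $1$. Take logarithms, apply Jensen's inequality, divide by $\lambda$, and let $\lambda\to0$. Fatou's lemma gives

$$I\ge\mathbb E\sum_j(a_j-1-\log a_j)\ge\frac12\,\mathbb E\sum_j(1-a_j)_+^2 .\tag{10}$$

Next apply Lemma 5 to $z\mapsto G(\vartheta z)$ and let $\vartheta\uparrow1$. Since $G$ is bounded and the traces are nonnegative, Fatou's lemma gives $\mathbb E\langle\zeta,G(\zeta)\rangle\ge\mathbb E\operatorname{tr}(H\nabla G)$. Lemma 5 for the identity map gives $\mathbb E\operatorname{tr}H=\operatorname{tr}\Gamma$. Using $H\succeq0$, the Cauchy–Schwarz inequality and (10), we get

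$$\mathbb E\langle\zeta,G(\zeta)\rangle\ge\operatorname{tr}\Gamma-\mathbb E\operatorname{tr}\big(H(I_n-\nabla G)_+\big)\ge\operatorname{tr}\Gamma-2\sqrt{I\operatorname{tr}\Gamma^2}.$$

The left side is at most $\frac12\mathbb E(|\zeta|^2+|G(\zeta)|^2)\le\operatorname{tr}\Gamma-u/2$. Hence $I\ge u^2/(16\operatorname{tr}\Gamma^2)$. $\square$

Choose coordinates in which $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$. For $1\le k\le d$, write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$. Set $A=\sqrt{2\pi e}\,C_0$ and

$$D_k(t):=\prod_{i\le k}\sqrt{\frac t{s_i}},\qquad J_k(r):=\prod_{i\le k}\frac{Ar}{\sqrt{ks_i}}=D_k(t)\Big(\frac{Ar}{\sqrt{kt}}\Big)^k .$$

The factor $D_k(t)$ can be arbitrarily small. It appears in both the upper and the lower bounds below, so it will cancel in (4).

**Lemma 7.** *Let $1\le k\le d$ and $r,\rho,t>0$.*

*(a) $v(r)\le J_k(r)$.*

*(b) Let $k<d$, and let $q$ be a quadratic form with $0\le q(z)\le|z|^2$ and $\int q\,\mathrm d\mu\le\rho^2$. For $0<\lambda<1$,*
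$$v(r)\le2\lambda^{-k}J_k(r)\,\mu\big(q\le r^2+2\lambda\rho^2\big).$$

*(c) Suppose that $s_k\ge t$, $kt\le\rho^2$ and $\sum_{i>k}s_i\le\rho^2$. For $0<\delta\le1$,*
$$v\big((1+2\delta)\rho\big)\ge D_k(t)\,(\delta e^{-3})^{2k}.$$

*Proof.* (a) By Lemma 4, the marginal density of $y$ is at most $F:=C_0^k\prod_{i\le k}s_i^{-1/2}$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(r\sqrt{2\pi e/k})^k$. The product of these two bounds is $J_k(r)$.

(b) Let $f$ be the density of $\mu$, and put $g(y,u)=\int_{q(z)\le u}f(y,z)\,\mathrm dz$. This function is jointly log-concave and bounded by $F$. For any fixed $y$,

$$\begin{aligned}\mu(q\le r^2+2\lambda\rho^2)&\ge\lambda^k\int g\big((1-\lambda)y+\lambda y',\,(1-\lambda)r^2+2\lambda\rho^2\big)\,\mathrm dy'\\&\ge\lambda^kg(y,r^2)^{1-\lambda}\int g(y',2\rho^2)^\lambda\,\mathrm dy'\\&\ge\lambda^k\Big(\frac{g(y,r^2)}F\Big)^{1-\lambda}\mu(q\le2\rho^2)\ \ge\ \frac{\lambda^k\,g(y,r^2)}{2F}.\end{aligned}$$

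The last step uses Markov's inequality. Since $v(r)\le\int_{|y|\le r}g(y,r^2)\,\mathrm dy$, the claim follows as in (a).

(c) Let $(\xi,\zeta)\sim\mu$. Define the integer vector $N=(N_0,\dots,N_k)$ by

$$N_0=\lfloor|\zeta|/(\delta\rho)\rfloor,\qquad N_i=\lfloor\xi_i/(\delta\sqrt t)\rfloor\quad(1\le i\le k).$$

An integer variable with mean absolute value at most $a$ has Shannon entropy at most $1+\log\sum_{j\in\mathbb Z}e^{-|j|/a}\le1+\log(1+2a)$. Here $\mathbb EN_0\le1/\delta$ and $\mathbb E|N_i|\le2\sqrt{s_i/t}/\delta$. By subadditivity, the entropy $h$ of $N$ satisfies

$$h\le-\log D_k(t)+(k+1)\big(3+\log(1/\delta)\big).$$

The function $\Phi(y',u)=\mu(|y-y'|\le\delta\rho,\ |z|\le u)$ is jointly log-concave. Since $\delta\sqrt{kt}\le\delta\rho$, the number $\Phi(\xi,|\zeta|+\delta\rho)$ is at least the probability of the observed value of $N$. We also have $\mathbb E\xi=0$ and $\mathbb E|\zeta|\le\rho$. Jensen's inequality therefore gives

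$$\log v\big((1+2\delta)\rho\big)\ge\log\Phi\big(0,(1+\delta)\rho\big)\ge\mathbb E\log\Phi(\xi,|\zeta|+\delta\rho)\ge-h .$$

Finally, use $k+1\le2k$. $\square$

## 5 Mean first exit time in a $d$-dimensional convex potential

**Theorem 8.** *For each $\varepsilon\in(0,\frac12]$ there is a constant $C_\varepsilon$ with the following property. For every $d\ge1$, every $\sigma>0$, every $V$ satisfying (A), and every $0<L\le(1-\varepsilon)\sqrt{\operatorname{tr}\Sigma}$,*

$$C_\varepsilon^{-1}\,t_\Sigma\big((1-\varepsilon)L\big)\ \le\ \mathcal E(L)\ \le\ C_\varepsilon\,t_\Sigma\big((1+\varepsilon)L\big)\tag{11}$$

*and*

$$C_\varepsilon^{-1}\,t_\Sigma\big((1-\varepsilon)L/2\big)\ \le\ \mathbb E^0\tau_L\ \le\ C_\varepsilon\,t_\Sigma\big((1+\varepsilon)L\big).\tag{12}$$

**Remark 9** (Relation to prior work). The formulas of Graczyk and Jakubowski (2008), Grebenkov (2015) and Kersting et al. (2022) are exact, but rest on spherical symmetry. For non-symmetric potentials, sharp MFET asymptotics are known as $\sigma\to0$ with $V$ and the domain fixed; see Nectoux (2017). Brooks and Di Gesù (2026) prove low-temperature asymptotics for infinite-dimensional double wells. These results concern escapes far beyond the thermal fluctuations of the well.

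If $V$ has its minimum at $0$ and $\theta_1I_d\preceq\nabla^2V\preceq\theta_2I_d$, one-dimensional comparison places $\tau_L$ between the exit times of two isotropic OUPs. Their thermal radii differ by the factor $\sqrt{\theta_2/\theta_1}$, so that comparison deteriorates with the condition number. Theorem 8 has no such dependence.

Replacing a Gibbs measure by the Gaussian with the same covariance is known in molecular physics as the quasi-harmonic approximation (Karplus and Kushick, 1981). We know of no earlier result in the literature that justifies it for exit times in general convex potentials.

*Proof of Theorem 8.* Let $0<t\le s_1$, and put

$$\rho^2=\sum_i\min(t,s_i),\qquad\kappa=\rho^2/t\in[1,d].$$

Thus $t=t_\Sigma(\rho)$. The first two steps show that

$$T\big((1+\varepsilon)\rho\big)\ge c_\varepsilon t,\qquad T\big((1-\varepsilon)\rho\big)\le C_\varepsilon t .\tag{13}$$

The third step combines (13) with Theorem 3.

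*First step:* Let $k=\#\{i:s_i\ge t\}$. Then $1\le k\le\kappa$ and $\rho^2=kt+\sum_{i>k}s_i$. Lemma 7(c) with $\delta=\varepsilon/4$ gives

$$v\big((1+\varepsilon/2)\rho\big)\ge D_k(t)\,(\varepsilon e^{-3}/4)^{2\kappa}.$$

Lemma 7(a) and the inequality $\log a\le a$ give

$$v\big((1+\varepsilon)\rho\big)\le D_k(t)\big(2A\sqrt{\kappa/k}\big)^k\le D_k(t)\,e^{2A\kappa}.$$

By (4), it follows that $\rho/T((1+\varepsilon)\rho)\le C_\varepsilon\kappa/\rho$. This is the first bound in (13).

*Second step:* Define

$$\eta=\frac{\varepsilon^2}{256\,(2+\log(8/\varepsilon))},\qquad M=\frac{e^{14}A^2}{\eta},\qquad r=(1-\varepsilon)\rho,\qquad R=\sqrt{M/\eta}\;\rho .$$

Note that $\eta\le\min(\varepsilon/4,1/9)$. We claim that

$$v(r)\le e^{-\eta\kappa}\,v(R).\tag{14}$$

Given (14), inequality (4) yields $T(r)\le\rho R/(\eta\kappa)=e^7A\eta^{-2}t$, which is the second bound in (13).

To prove (14), now let $k=\#\{i:s_i\ge Mt\}$. Then

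$$kMt+\sum_{i>k}s_i=\sum_i\min(Mt,s_i)\le M\rho^2 .$$

If $k\ge1$, we may apply Lemma 7(c) with $(Mt,\sqrt M\rho,1)$ in place of $(t,\rho,\delta)$. Since $R\ge3\sqrt M\rho$, this gives $v(R)\ge D_k(Mt)e^{-6k}$. By the choice of $M$,

$$J_k(r)\le D_k(Mt)\Big(A\sqrt{\frac{\kappa}{Mk}}\Big)^k\le v(R)\,e^{-k}\Big(\frac{\eta\kappa}k\Big)^{k/2}.\tag{15}$$

If $k\ge\eta\kappa$, then (15) and Lemma 7(a) prove (14).

Suppose therefore that $0\le k<\eta\kappa$, so in particular $k<d$. Put

$$q=\sum_{i>k}\min(1,t/s_i)\,x_i^2 .$$

Under $\mu$, this is the squared norm of a centred log-concave vector with covariance $\Gamma=\operatorname{diag}(\min(t,s_i))_{i>k}$. We have

$$\operatorname{tr}\Gamma=\rho^2-kt\ge(1-\varepsilon/4)\rho^2,\qquad\operatorname{tr}\Gamma^2\le t\rho^2 .$$

Lemma 6 with $u=\varepsilon\rho^2/4$ gives

$$\mu\big(q\le(1-\varepsilon/2)\rho^2\big)\le e^{-\varepsilon^2\kappa/256}.\tag{16}$$

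If $k\ge1$, apply Lemma 7(b) with $\lambda=\varepsilon/4$, for which $r^2+2\lambda\rho^2\le(1-\varepsilon/2)\rho^2$. The right side of (15) is at most $v(R)e^{\eta\kappa}$. Hence

$$v(r)\le(8/\varepsilon)^{\eta\kappa}\,v(R)\,e^{\eta\kappa}\,e^{-\varepsilon^2\kappa/256}=e^{-\eta\kappa}v(R).$$

If $k=0$, then $\operatorname{tr}\Sigma\le M\rho^2=\eta R^2$. Markov's inequality gives $v(R)\ge1-\eta\ge e^{-2\eta\kappa}$, while (16) gives $v(r)\le e^{-3\eta\kappa}$. So (14) holds in all cases.

*Third step:* For the upper bounds, take $\rho=(1+\varepsilon)L$ and $R=(1-\varepsilon/4)\rho$. Then $(1+\varepsilon/2)L\le R\le3L/2$. By (8), and by (13) with $\varepsilon/4$ in place of $\varepsilon$,

$$\mathbb E^0\tau_L\le\mathcal E(L)\le2\,T(R)\log(6/\varepsilon)\le C_\varepsilon t_\Sigma(\rho).$$

For the lower bound in (11), take $\rho=(1-\varepsilon)L$ and $r=(1+\varepsilon/2)\rho\le(1-\varepsilon/2)L$. By (8) and (13),

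$$\mathcal E(L)\ge\tfrac\varepsilon2\,T(r)\ge c_\varepsilon t_\Sigma(\rho).$$

For the lower bound in (12), halve these values of $\rho$ and $r$ and use (9). $\square$

**Corollary 10** (Universality). *Let $V$ and $\hat V$ satisfy (A), with the same $\sigma$ and the same covariance $\Sigma$. Let $\mathcal E$ and $\hat{\mathcal E}$ be their maximal MFETs. For $0<\varepsilon<\frac12$ and $0<L\le(1-2\varepsilon)\sqrt{\operatorname{tr}\Sigma}$,*

$$\mathcal E(L)\le C_\varepsilon\,\hat{\mathcal E}\big((1+\varepsilon)L\big).$$

*Either of the two processes may be the OUP $\mathrm dX_t=-\frac{\sigma^2}2\Sigma^{-1}X_t\,\mathrm dt+\sigma\,\mathrm dB_t$.*

*Proof.* Apply (11) with $\varepsilon/3$ to both potentials, and use $1+\varepsilon/3\le(1-\varepsilon/3)(1+\varepsilon)$. $\square$

**Corollary 11** (Sharp transition). *Assume (A) with $\Sigma=I_d$, and let $0<\varepsilon\le\frac12$.*

*(a) If $0<L\le(1-\varepsilon)\sqrt d$, then*
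$$c_\varepsilon\frac{L^2}{\sigma^2d}\le\mathbb E^0\tau_L\le\mathcal E(L)\le C_\varepsilon\frac{L^2}{\sigma^2d}.$$

*(b) If $L\ge(1+\varepsilon)\sqrt d$ and $d\ge C_\varepsilon$, then $\sigma^2\mathcal E(L)\ge e^{c_\varepsilon\sqrt d}$. If moreover $L\ge(2+\varepsilon)\sqrt d$, the same bound holds for $\sigma^2\mathbb E^0\tau_L$.*

*Proof.* Part (a) is Theorem 8, since here $t_\Sigma(L)=L^2/d$.

For (b), Guédon and Milman (2011) proved that $\mu(|x|>(1+a)\sqrt d)\le Ce^{-ca^3\sqrt d}$ for $0<a\le1$ and every centred log-concave $\mu$ with identity covariance. Use (4) with $r_1=(1+\varepsilon/8)\sqrt d$ and $r_2=(1+\varepsilon/4)\sqrt d$. This gives $T(r_2)\ge e^{c_\varepsilon\sqrt d}$ for large $d$. Now apply (8) and (9) with $r=r_2$. $\square$

### 5.1 Scaling for $d\to\infty$

For even potentials, the barycentre is also a minimum of $V$, and we can identify the exact constant in the diffusive regime. The additional tool is an improved Poincaré inequality.

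**Lemma 12** (Cordero-Erausquin, Fradelizi and Maurey, 2004). *Let $\nu\propto e^{-U}\mathrm dx$ be a probability measure with $U$ even and $\nabla^2U\succeq t^{-1}I_d$. Every even $f\in H^1(\nu)$ satisfies $\operatorname{Var}_\nu f\le\frac t2\int|\nabla f|^2\,\mathrm d\nu$.*

**Theorem 13.** *For each $d$, let $V$ be even and satisfy (A). Let $\sigma$, $L$ and $k\in\{1,\dots,d\}$ depend on $d$ in such a way that*

$$k\to\infty,\qquad\frac{k\,s_k}{L^2}\to\infty,\qquad\frac1{L^2}\sum_{i>k}s_i\to0 .\tag{17}$$

*Then $\sigma^2k\,\tau_L/L^2\to1$ in probability under $\mathbb P^0$, and*

$$\mathbb E^0\tau_L\sim\frac{L^2}{\sigma^2k}.$$

*In particular, $\mathbb E^0\tau_L\sim L^2/(\sigma^2d)$ whenever $L^2=o(d\,s_d)$.*

For $V=\theta|x|^2/2$ we have $s_d=\sigma^2/(2\theta)$. The last statement thus contains Corollary 8 of Kersting et al. (2022) for a start at the origin. Its condition cannot be relaxed to $L^2=O(d\,s_d)$. Indeed, for $L^2=a\,d\,s_d$, their Theorem 7 shows that the OUP is slower than BM by an asymptotic factor of at least $(e^a-1)/a$.

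*Proof.* Put $t_0=L^2/k$. By (17), $t_\Sigma(bL)\sim b^2t_0$ for each fixed $b>0$. We compare $X_t$ with the probability measure

$$\nu_t=\frac{e^{-|x|^2/(2t)}}{Z(t)}\,\mu,\qquad\text{and set}\qquad n(t)=\frac1t\int|x|^2\,\mathrm d\nu_t=\frac{2tZ'(t)}{Z(t)}.$$

The first step determines $n(t)$, the second the mean of $|X_t|$, and the third the exit time.

*First step:* By Lemma 12, the bilinear form

$$\mathcal Q_t(f,g)=\frac t2\int\langle\nabla f,\nabla g\rangle\,\mathrm d\nu_t-\operatorname{Cov}_{\nu_t}(f,g)$$

is positive semidefinite on even functions. Let $q(x)=|x|^2$. Differentiating $n$ gives

$$n'(t)=\frac{\operatorname{Var}_{\nu_t}q-2t\int q\,\mathrm d\nu_t}{2t^3}=-\frac{\mathcal Q_t(q,q)}{2t^3}\le0 .\tag{18}$$

Fix $a>0$ and let $t=at_0$. For large $d$, Lemma 7(c) applies with $\rho^2=kt$ and $\delta=1$. Hence

$$Z(t)\ge e^{-9k/2}v(3\rho)\ge e^{-11k}D_k(t).$$

Lemma 4 for the first $k$ coordinates gives $Z(t)\le A^kD_k(t)$. These two bounds also hold at $Mt$ and $t/M$, for any fixed $M>1$ and large $d$. Consequently

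$$\Big|\int_t^{Mt}(n(u)-k)\frac{\mathrm du}u\Big|\le Ck,\qquad\Big|\int_{t/M}^t(n(u)-k)\frac{\mathrm du}u\Big|\le Ck .$$

Since $n$ is nonincreasing, $|n(t)-k|\le Ck/\log M$. As $M$ is arbitrary, $n(at_0)/k\to1$. Lemma 12 gives $\operatorname{Var}_{\nu_t}|x|\le t/2=o(L^2)$, and so

$$\frac1L\int|x|\,\mathrm d\nu_{at_0}\to\sqrt a .\tag{19}$$

*Second step:* Let $0<t_1<t_2$, and put $u_t(x)=\mathbb E^x|X_{t_2-t}|$ for $t\in[t_1,t_2]$. This function is even, and it is $1$-Lipschitz by Lemma 2(a). Thus $\mathcal Q_t(u_t,u_t)\le t/2$.

The semigroup of (1) is self-adjoint on $L^2(\mu)$, with Dirichlet form $\frac12\int\langle\nabla f,\nabla g\rangle\,\mathrm d\mu$. Hence $t\mapsto u_t$ is continuous in $L^2(\mu)$, and continuously differentiable for $t<t_2$. The density $\mathrm d\nu_t/\mathrm d\mu$ is smooth in $t$ and lies in the domain of the form. Therefore

$$\frac{\mathrm d}{\mathrm dt}\int u_t\,\mathrm d\nu_t=-\frac1{2t}\int\langle x,\nabla u_t\rangle\,\mathrm d\nu_t+\frac{\operatorname{Cov}_{\nu_t}(u_t,q)}{2t^2}=-\frac{\mathcal Q_t(u_t,q)}{2t^2}.$$

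By the Cauchy–Schwarz inequality for $\mathcal Q_t$ and (18), the absolute value of this derivative is at most $\frac12\sqrt{-n'(t)}$. We integrate over $[t_1,t_2]$ and use $|u_{t_1}(x)-u_{t_1}(0)|\le|x|$. This gives

$$\Big|\mathbb E^0|X_{t_2-t_1}|-\int|x|\,\mathrm d\nu_{t_2}\Big|\le\int|x|\,\mathrm d\nu_{t_1}+\frac12\sqrt{(t_2-t_1)\big(n(t_1)-n(t_2)\big)}.$$

Take $t_1=\delta t_0$ and $t_2=(a+\delta)t_0$. By the first step, the square root is $o(L)$. Using (19) and then letting $\delta\to0$, we conclude that

$$\mathbb E^0|X_{at_0}|/L\to\sqrt a\qquad\text{for every }a>0 .\tag{20}$$

*Third step:* Let $X_t^*=\sup_{u\le t}|X_u|$. Suppose that $B$ is shifted by an absolutely continuous path $h$ with $h(0)=0$. As in Lemma 2(b), the solution changes on $[0,t]$ by at most $\int_0^t|\dot h|\le\sqrt t\,\|\dot h\|_{L^2}$. The Gaussian Poincaré inequality on Wiener space therefore gives

$$\operatorname{Var}|X_t|\le t,\qquad\operatorname{Var}X_t^*\le t .\tag{21}$$

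Since $t_0=o(L^2)$, (20) and (21) show that $|X_{at_0}|/L\to\sqrt a$ in probability.

Fix $\beta>0$. By (13), $T(\beta L/3)\ge c\beta^2t_0$ for large $d$. Put $\delta=c\beta^2$. Then (9), with $\beta L$ in place of $L$ and $r=\beta L/3$, gives $\mathbb P^0(X^*_{\delta t_0}\ge\beta L)\le\frac12$. By (21), it follows that $\mathbb P^0(X^*_{\delta t_0}\ge2\beta L)\to0$.

At each of the finitely many times $j\delta t_0\le at_0$, start a new solution $\tilde X^{(j)}$ at the origin, driven by the same BM. By Lemma 2(a),

$$|X_u|\le|X_{j\delta t_0}|+|\tilde X^{(j)}_u|\qquad\text{for }j\delta t_0\le u\le(j+1)\delta t_0 .$$

Hence $X^*_{at_0}\le(\sqrt a+3\beta)L$ with probability tending to one. As $\beta$ is arbitrary, $X^*_{at_0}/L\to\sqrt a$ in probability for every $a>0$. This proves $\tau_L/t_0\to1$ in probability, and hence $\liminf\mathbb E^0\tau_L/t_0\ge1$.

Finally, for $a>1$ the Markov property gives

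$$\mathbb E^0\tau_L\le at_0+\mathbb P^0(\tau_L>at_0)\,\mathcal E(L).$$

Theorem 8 gives $\mathcal E(L)=O(t_0)$, so $\limsup\mathbb E^0\tau_L/t_0\le a$. Let $a\downarrow1$. $\square$

## 6 Discussion

**Why does the covariance decide?** Equation (2) describes a particle that diffuses freely along each principal axis until it has filled the equilibrium width of that axis. For an OUP this is natural, because its principal coordinates are independent. In a general well they interact. Theorem 8 shows that, for convex potentials and below the thermal radius, these interactions affect the maximal MFET only to the extent allowed in (11).

**An example.** Consider the anharmonic chain $V(x)=\sum_{i=1}^dW(x_i-x_{i-1})$, with $x_0=0$ and $W$ smooth, even, convex and confining. Under $\mu$ the bonds are independent, with some variance $w$. Thus $\Sigma_{ij}=w\min(i,j)$, with eigenvalues

$$s_i=\frac w4\,\sin^{-2}\frac{(2i-1)\pi}{4d+2}\asymp\frac{wd^2}{i^2}.$$

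For $t\le s_1$ we get $\sum_i\min(t,s_i)\asymp d\min(t,\sqrt{wt})$. Theorem 8 then gives

$$\sigma^2\,\mathbb E^0\tau_L\asymp\frac{L^2}d+\frac{L^4}{wd^2}\qquad\text{for }L^2\le\frac{wd^2}8,$$

with universal constants. This includes $W(u)=u^4$, for which the Hessian of $V$ vanishes at the minimum.

**Can the restrictions on the radius be removed?** Beyond the thermal radius, the covariance gives no general upper bound. The uniform law on the ball of radius $\sqrt{d+2}$ has covariance $I_d$. By (4) and (8), smooth convex potentials that approximate it have arbitrarily large $\mathcal E(L)$ for any $L>\sqrt{d+2}$.

The constant $C_\varepsilon$ must also diverge as $\varepsilon\to0$. For $\Sigma=I_d$ and large $d$, the OUP needs a time of order $\sigma^{-2}\log(1/\varepsilon)$ to reach the radius $(1-\varepsilon)\sqrt d$, whereas $t_\Sigma\le\sigma^{-2}$.

**Why does (12) lose a factor in the radius?** A particle started at the barycentre can overshoot its equilibrium distance, so the factor $\frac12$ in (12) cannot be replaced by $1$. To see this, take $\sigma^2=2$ and a nonzero smooth $\chi\ge0$ with compact support in $(0,1)$. For small $\alpha>0$, define on $\mathbb R$

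$$\phi(x)=x-\alpha\chi(x),\qquad W'=\frac{\phi+\phi''}{\phi'}.$$

Then $W''=1+O(\alpha)$, and $\phi$ is an eigenfunction of $\partial^2-W'\partial$ with eigenvalue $-1$. It has exactly one zero, so it is the first nonconstant eigenfunction.

Let $\pi\propto e^{-W}$ have mean $b$ and variance $w$. Since $\int\phi\,\mathrm d\pi=0$, we have $b=\alpha\int\chi\,\mathrm d\pi$. For small $\alpha$, this gives $\phi(b)=b>0$. With $\gamma$ the standard Gaussian law, integration by parts gives

$$\int\phi\,(x-b)^2\,\mathrm d\pi=2\int\phi'\,(x-b)\,\mathrm d\pi=2\alpha\int(1-x^2)\chi\,\mathrm d\gamma+O(\alpha^2)>0 .$$

By the spectral expansion, $w_1:=\mathbb E^b(X_{t_1}-b)^2>w$ for some large $t_1$.

Now take $d-1$ independent centred copies of this diffusion, together with one OUP coordinate of variance $d^2$. Let $L^2=d(w+w_1)/2$. For small fixed $\varepsilon$, both $t_\Sigma((1-\varepsilon)L)$ and $t_\Sigma((1+\varepsilon)L)$ are of order $d$, and hence so is $\mathcal E(L)$. On the other hand, Chebyshev's inequality gives $\mathbb P^0(\tau_L>t_1)=O(1/d)$. Therefore

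$$\mathbb E^0\tau_L\le t_1+O(1/d)\,\mathcal E(L)=O(1).$$

We do not know the best factor in (12).

**Is the slicing theorem needed?** Corollary 11(a) implies it in return. Together with $T(L/3)\le\mathbb E^0\tau_L$, that corollary gives $rv'(r)/v(r)\ge cd$ for $r\le\sqrt d/6$. Hence $\mu(|x|\le\delta\sqrt d)\le(6\delta)^{cd}$ for $\delta\le1/6$. This small-ball estimate, for all isotropic log-concave measures, is known to imply the slicing theorem (Dafnis and Paouris, 2010; Bizeul, 2025).

## 7 Conclusion

Theorem 3 bounds the MFET in any smooth convex potential by the growth of the Gibbs measure of balls. Theorem 8 expresses these bounds through the covariance spectrum alone, for balls around the barycentre and below the thermal radius, with constants that depend neither on the dimension nor on the potential. In this range the OUP with the same covariance is therefore a valid model for the maximal MFET of every convex well, up to a constant factor in time and an arbitrarily small relative change of radius.

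For even potentials satisfying (17), Theorem 13 gives the exact constant. The Brownian law found by Kersting et al. persists, with the dimension replaced by the number of wide directions.
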